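# The exact cost-sensitive SVM with randomized features matches every efficient learner of linear classifiers on diffuse data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Surrogate regret bounds show that the support vector machine (SVM) with example-dependent costs classifies well when its hinge risk is nearly optimal. We determine what else it can do, when its feature map may be randomized and its objective is minimized exactly. Assume that costs are bounded, nonzero and of finite precision, and that the data are diffuse, meaning that patterns rarely repeat. Take any efficient algorithm that outputs a linear classifier over features fixed in advance. We construct a random feature map, independent of the data, with which one SVM nearly matches the risk of that algorithm at polynomial overhead. This characterizes the problems that such SVMs solve in polynomial time. In particular, an SVM learns $k$-sparse parities of $d$ uniform bits to any constant error from $d^{O(\sqrt k)}$ examples. When the regression function is bounded away from the threshold, an SVM also attains the minimax rate, up to logarithms, for level sets under a smooth graph. For sufficiently smooth graphs, the least squares surrogate cannot do so with any label-independent kernel. Our feature maps are artificial and badly conditioned, and are not proposed for practical use.

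## 1 Introduction

In binary classification with *example-dependent* costs, a pattern $X\in\mathcal X$ comes with a real outcome $Z$, and a threshold $\gamma$ is given. Write $U=Z-\gamma$. The task is to predict the sign of $U$, and a mistake costs $|U|$. A decision function $f$ therefore has risk

$$R_\gamma(f)=E\big[|U|\,1_{\{\operatorname{sign}f(X)\ne\operatorname{sign}U\}}\big].$$

Ordinary classification is the case of unit costs, $|U|=1$.

A standard algorithm is the cost-weighted SVM (Zadrozny et al., 2003; Brefeld et al., 2003). Given a feature map $\Phi$ and data $(x_i,z_i)_{i=1}^n$, it returns $\hat f=\hat w^T\Phi$, where $\hat w$ is the unique minimizer of

$$\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n|u_i|\max\big(0,\,1-\operatorname{sign}(u_i)\,w^T\Phi(x_i)\big),\qquad u_i=z_i-\gamma. \tag{1}$$

Extending Zhang (2004) and Bartlett et al. (2006), Scott (2011) proved that the regret $R_\gamma(f)-R_\gamma^*$, where $R_\gamma^*=\inf R_\gamma$, is at most the regret for the loss in (1). This justifies the SVM when the features are rich enough to bring the hinge risk near its infimum. Often, however, a few features suffice to represent a good classifier, while making the hinge risk small takes vastly more. The bound is then silent, and convex surrogates are commonly thought to be weaker than specialized algorithms.

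We ask how much learning power is lost by committing to (1). Our main result is that, up to polynomial factors, the only loss is that the output must be linear in features chosen before the data are seen. This holds for randomized feature maps and exact minimization, provided that the costs are bounded, nonzero and of finite precision, and that patterns rarely repeat.

The proof makes the minimizer of (1) run a prescribed algorithm on the training sample. Examples on the linear part of the hinge write their values into the weight vector. Examples at the corner of the hinge contribute absolute values to the objective. A sum of three absolute values is minimized at a median, even if the slopes are only roughly equal, and medians can serve as logic gates. This tolerance is what lets the construction work with unknown labels and costs.

Section 2 places the result among earlier work. Section 3 states the theorems, Section 4 discusses their limits, and Section 5 contains the proofs.

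## 2 Related Problems

**Convex surrogates under label noise.** On the original features, convex surrogates can fail under random classification noise (Long and Servedio, 2010) and under Massart noise (Diakonikolas et al., 2019). Daniely et al. (2014) prove agnostic lower bounds for general feature maps. Feldman et al. (2017) obtain lower bounds by implementing convex optimization with statistical queries. The last two works concern approximate minimizers of the surrogate risk. Our results show that exact minimizers can behave very differently.

**Lower bounds for kernel methods.** Parities are the standard example of a class that fixed embeddings cannot handle (Daniely and Malach, 2020; Kamath et al., 2020). The parity bounds in those papers are stated for a surrogate risk, hinge or squared. Since a surrogate regret bound goes in one direction only, they do not imply a large misclassification cost. Corollary 1 shows that the distinction matters for the SVM itself.

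**Simulation by optimization.** The closest precedents are Abbe and Sandon (2020) and Abbe et al. (2021). They design neural networks on which stochastic gradient descent simulates any efficient learner, using a nonconvex model and a sequence of updates. Here the model is linear, and only the minimizer of one convex objective is used. Encoding a circuit in a convex program goes back to Dobkin et al. (1979). In that setting one writes down the program. In ours it is assembled from random examples whose labels we neither choose nor see. We also borrow the bucketing and singleton test of $\ell_0$-sampling (see Cormode and Firmani, 2014).

**Regression level set estimation.** Let $h(x)=E[Z\mid X=x]$. Then (Scott, 2011, Lemma 1)

$$R_\gamma(f)-R_\gamma^*=E\big[|h(X)-\gamma|\,1_{\{\operatorname{sign}f(X)\neq\operatorname{sign}(h(X)-\gamma)\}}\big], \tag{2}$$

so the problem is to estimate $\{h>\gamma\}$. For smooth boundaries, optimal or nearly optimal rates are attained by nonconvex empirical risk minimization (Tsybakov, 2004; Tsybakov and van de Geer, 2005; Meyer, 2022). The rates of Steinwart and Scovel (2007) for Gaussian SVMs do not exploit higher smoothness of the boundary. Theorems 3 and 4 address whether any kernel can.

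## 3 Simulation Theorems

We set $\operatorname{sign}(0)=-1$. Each pattern $x$ has a *code* $\bar x\in\{-1,1\}^b$, which is a fixed measurable function of $x$. Discrete patterns are their own codes. For a distribution $P$ of $(X,Z)$, let $\operatorname{col}(P)$ be the probability that two independent patterns have the same code. Our assumption on the costs is the following.

**(A)** Almost surely, $U$ is a nonzero integer multiple of $2^{-b}$, and $|U|\le1$.

A *linear learner* $\mathcal A$ consists of integer-valued features $\varphi_1,\dots,\varphi_D$ of the code, and a Boolean circuit that maps a sample $\mathcal D=(\bar x_i,u_i)_{i=1}^m$ to integers $\omega_1,\dots,\omega_D$. It returns $\mathcal A(\mathcal D)=\sum_e\omega_e\varphi_e$. Its *size* is the total number of inputs, gates and outputs in this circuit and in circuits computing the features. The way the coefficients are computed is unrestricted.

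**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\mathcal A$ be a linear learner of size at most $T$ that uses $m$ examples. Let $0<\epsilon\le1/2$ and $n\ge(T/\epsilon)^c$. There is a random feature map $\Phi$, with at most $n$ coordinates and independent of the data, such that for every $P$ satisfying (A), the SVM (1) with $\lambda=1/n$ satisfies*

$$E\,R_\gamma(\hat f)\le E_{\mathcal D\sim P^m}R_\gamma(\mathcal A(\mathcal D))+\epsilon+n^2\operatorname{col}(P).$$

*The coordinates of $\Phi$ are dyadic rationals, and circuits computing them can be drawn in time polynomial in $n$.*

Randomized learners are covered by drawing their coins together with $\Phi$. The last term can be made at most $1/n$, for any distribution, by appending $\lceil3\log_2n\rceil$ irrelevant random bits to each pattern.

The theorem leads to a characterization. A *problem* consists of families $\mathcal P_b$ of distributions on $\{-1,1\}^b\times\mathbb R$ satisfying (A), together with a target risk $r(P)$ for each distribution. It is *diffuse* if $\sup_{P\in\mathcal P_b}\operatorname{col}(P)$ decays faster than every power of $1/b$. A class of methods *solves* the problem if, for every $a>0$, some method in the class runs in time polynomial in $b$ and has expected risk at most $r(P)+b^{-a}$ for all large $b$ and all $P\in\mathcal P_b$.

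**Theorem 2.** *A diffuse problem is solved by one of the following classes if and only if it is solved by the other.*

1. *Randomized algorithms that produce circuits for integer-valued features before seeing the data, and then output an integer combination of those features.*
2. *Randomized algorithms that produce circuits for a feature map before seeing the data, with rational values over a common denominator, and then output the exact SVM (1) with $\lambda=1/n$.*

We give three consequences.

**Corollary 1.** *Fix $\epsilon>0$. Let $d$ be sufficiently large and $1\le k\le d$. There are $n=d^{O(\sqrt k)}$ and a random feature map with at most $n$ coordinates such that the following holds. Whenever $X$ is uniform on $\{-1,1\}^d$ and $U=\prod_{i\in I}X_i$ with $|I|\le k$, the SVM on $n$ examples has expected error at most $\epsilon$.*

The running time is also $d^{O(\sqrt k)}$. A statistical query algorithm needs $\binom dk^{\Omega(1)}$ queries or inverse tolerance for this task (Blum et al., 1994). That is superpolynomial in $n$ when $k\to\infty$ and $k\le d/2$. Thus the exact SVM cannot be simulated efficiently by statistical queries.

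**Corollary 2.** *Let patterns be points of $\mathbb R^d$ described by $b$ bits in total, and let costs be unit. Fix $\nu<1/2$ and $\epsilon>0$. There are $n=\operatorname{poly}(b,1/\epsilon)$ and an efficiently computable random feature map such that the following holds. If $U$ disagrees with some homogeneous halfspace with conditional probability at most $\nu$ at every pattern, then the SVM has expected error at most $\nu+\epsilon+n^2\operatorname{col}(P)$.*

**Corollary 3.** *Let $\mathcal P_b$ contain all distributions satisfying (A) with $\operatorname{col}(P)\le2^{-\sqrt b}$, and let $r(P)$ be the least risk of a halfspace. If the SVMs of Theorem 2 do not solve this problem, then $\mathrm P\ne\mathrm{NP}$.*

So lower bounds for agnostic learning by convex surrogates cannot be extended to exact minimization over randomized features without separating P from NP.

The polynomial overhead in Theorem 1 does not preserve rates of convergence. We next reduce it to a power of $\log n$ in a classical level set model. Fix $d\ge2$, $\beta>0$, $H\ge1$, $t_0\in(0,1/2]$ and an integer $b_0\ge0$. Write $x=(x',x_d)$. Let $\mathcal P$ be the class of distributions satisfying the following conditions.

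**(B)** $X$ has a density on $[0,1)^d$ with values in $[1/H,H]$. Condition (A) holds with $b_0$ in place of $b$. Moreover $|h(X)-\gamma|\ge t_0$ almost surely.

**(C)** $\{h>\gamma\}=\{x:x_d<g(x')\}$ for some $g:[0,1]^{d-1}\to[1/4,3/4]$. The derivatives of $g$ up to order $r=\lceil\beta\rceil-1$ are bounded by $H$, and those of order $r$ are $(\beta-r)$-Hölder with constant $H$.

Put $\rho=\beta/(\beta+d-1)$. No estimator has worst-case regret of smaller order than $n^{-\rho}$ on $\mathcal P$, even with unit costs (Korostelev and Tsybakov, 1993; Tsybakov, 2004).

**Theorem 3.** *There is a constant $C$, depending on the parameters of $\mathcal P$, such that for all large $n$ there is a random feature map with at most $n$ coordinates for which the SVM with $\lambda=1/n$ satisfies*

$$\sup_{P\in\mathcal P}\big(E\,R_\gamma(\hat f)-R_\gamma^*\big)\le n^{-\rho}(\log n)^C.$$

*The feature map is independent of the data, and its law depends only on $n$ and the parameters of $\mathcal P$.*

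The choice of surrogate matters here. The least squares loss also has a surrogate regret bound for bounded costs (Scott, 2011), but it cannot be made to behave in this way.

**Theorem 4.** *Replace the loss in (1) by $|u|(1-\operatorname{sign}(u)t)^2$. Allow any kernel and any $\lambda>0$, chosen using the training patterns and independent randomness, but not the outcomes. There is an absolute constant $c>0$ such that for all $n\ge2$,*

$$\sup_{P\in\mathcal P}\big(E\,R_\gamma(\hat f)-R_\gamma^*\big)\ge\frac{c}{\sqrt n\log n}.$$

When $\beta>d-1$, the hinge loss with a suitable kernel thus beats least squares with every such kernel by a power of $n$.

## 4 Conclusions

For diffuse problems satisfying (A), exact minimization of the cost-weighted hinge loss over randomized features is as powerful as any efficient method whose output is linear in features fixed in advance. Surrogate regret bounds cannot detect this. In Theorem 1 the decision function is minute on most patterns, so its hinge risk is close to that of the zero function. Only its sign is accurate.

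The construction does not yield a better practical algorithm. Its features depend on $n$, are discontinuous, and have scales that decrease geometrically with the depth of the simulated circuit. It shows that a lower bound for the SVM must either apply to all efficient linear learners, or use a further restriction such as a deterministic or regular kernel, or limited accuracy of optimization.

Our proof needs the corner of the hinge, and Theorem 4 excludes least squares. We do not know what happens for the logistic and exponential losses.

## 5 Proofs

Throughout, $C$ denotes a constant whose value may change. We write $t^\pm=\max(\pm t,0)$, and $\operatorname{clip}(t)$ for the median of $t$, $1$ and $-1$. We first describe the feature maps and prove four lemmas.

A *network* has nodes $0,\dots,N$ with integer levels $l_0=0$ and $l_j\ge1$ for $j\ge1$. Each node $j\ge1$ is a *sensor* or a *gate*, and carries a function $\psi_j$ on patterns. We require $|\psi_j|\le1$ for sensors and $|\psi_j|\le1/n$ for gates. Gate $j$ also has a linear form $\ell_j(v)$ in the variables of strictly smaller level. The absolute values of its coefficients sum to at most $W$, where $W\ge1$. Put $\ell_{j1}=\ell_j$, $\ell_{j2}(v)=v_0$ and $\ell_{j3}(v)=-v_0$.

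Give each pattern two signs $\tau,\sigma$ and one of three roles. It is an *anchor*, or a member of a *group* $(j,r)$ for a gate $j$ and $r\in\{1,2,3\}$, or *free*. For parameters $M\ge1$ and $0<\eta<1$, let $\eta_0=M$ and $\eta_j=\eta^{l_j}$ for $j\ge1$. Define

$$f_v(x)=\begin{cases}\tau v_0,&x\text{ an anchor},\\ \tau\big[v_0+\sigma\eta_j(v_j-\ell_{jr}(v))\big],&x\text{ in group }(j,r),\\ \sum_{j\ge1}\eta_j\psi_j(x)v_j,&x\text{ free}.\end{cases} \tag{3}$$

This is linear in $v$. The substitution $w_j=\sqrt{\eta_j}\,v_j$ therefore defines a feature map with $f_v=w^T\Phi$. For $\lambda=1/n$, the objective (1) multiplied by $n$ is

$$J(v)=\frac12\sum_{j=0}^N\eta_jv_j^2+\sum_{i=1}^n|u_i|\big(1-\operatorname{sign}(u_i)f_v(x_i)\big)^+.$$

Let $S$ be the sum of $\tau_iu_i$ over the anchors in the sample, and let $s=\operatorname{sign}S$. Within a group, let $A_\sigma$ and $B_\sigma$ be the sums of $(s\tau_iu_i)^+$ and $(s\tau_iu_i)^-$, respectively, over the examples with $\sigma_i=\sigma$.

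The first lemma is deterministic. It says that the minimizer of $J$ evaluates the network.

**Lemma 1.** *Assume that $|u_i|\le1$ for all $i$, that $\eta nNW\le1/4$, and that*

*(i) $|S|\ge2M$;*

*(ii) the costs of all examples in groups sum to at most $M/2$;*

*(iii) for some $\kappa\ge8$, every group has $|A_{\pm1}-\kappa|\le\kappa/10$ and $|B_1-B_{-1}|\le\kappa/10$.*

*Then the minimizer $\hat v$ of $J$ satisfies $\hat v_0=s$ and $|\hat v_j|\le n$ for all $j$. Every gate satisfies $\hat v_j=\operatorname{clip}(\ell_j(\hat v))$. Every sensor satisfies*

$$\Big|\hat v_j-\sum_{i\text{ free}}u_i\psi_j(x_i)\Big|\le\eta nW.$$

*Proof.* Negating $v$ and all the $u_i$ leaves $J$ unchanged, so we may assume $s=1$. We vary one coordinate at a time, holding the others at $\hat v$.

*Node 0.* The anchors contribute $A(1-v_0)^++B(1+v_0)^+$, where $A,B\ge0$ and $A-B=S$. After adding $Mv_0^2/2$, the left derivative at $1$ is $M-S\le-M$, and the right derivative is $M+B\ge M$. Only the groups contribute further dependence on $v_0$. By (ii), their total Lipschitz constant is at most $(1+\eta W)M/2<M$. Hence $\hat v_0=1$.

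For $j\ge1$, the variable $v_j$ enters the groups of another gate only if that gate has larger level. Call these terms *downstream*. Each downstream example has Lipschitz constant at most $\eta_j\eta W$ in $v_j$.

*A bound for sensors.* If $j$ is a sensor, every example has Lipschitz constant at most $\eta_j$ in $v_j$. The penalty has derivative $\eta_jv_j$, so $|\hat v_j|\le n$.

*Gates.* We use induction on the level. All nodes of smaller level than gate $j$ have absolute value at most $n$. At $v_j=c:=\operatorname{clip}(\ell_j(\hat v))$, the three displacements $t=\eta_j(v_j-\ell_{jr}(\hat v))$ therefore satisfy $|t|\le\eta(1+Wn)\le1/2$. For $|t|<2$, the loss of one group is

$$A_{-1}t^++A_1t^-+(B_1-B_{-1})t+\text{const}.$$

By (iii), its slope lies in $[0.8\kappa,1.2\kappa]$ for $t>0$, and in $[-1.2\kappa,-0.8\kappa]$ for $t<0$.

Since $c$ is the median of the three numbers $\ell_{jr}(\hat v)$, at least two displacements are nonnegative. The three groups together thus have right derivative at least $(1.6-1.2)\kappa\eta_j>3\eta_j$ at $c$. In the same way, their left derivative is less than $-3\eta_j$. The penalty, the free examples and the downstream terms each contribute at most $\eta_j$ in absolute value to these derivatives. By convexity $\hat v_j=c$.

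*Values of sensors.* Every free example now has $|f_{\hat v}|\le\eta Nn<1$, so its loss equals $|u_i|-u_if_v(x_i)$ near $\hat v$. Optimality in a sensor coordinate says that $\eta_j(\hat v_j-\sum_{i\text{ free}}u_i\psi_j(x_i))$ is cancelled by a subgradient of the downstream terms. That subgradient has absolute value at most $\eta_j\eta nW$. □

Roles will be assigned by hashing. Identify codes with distinct elements of a field $\mathbb F_{2^{b'}}$, where $b'=O(b+\log n)$, and draw a uniformly random polynomial of degree at most $n$ over this field. The *tag* of $x$ is the value of the polynomial at $\bar x$.

**Lemma 2.** *Consider a $[0,1]$-valued function of $n$ training examples, one test example, and their tags. Its expectation changes by at most $n^2\operatorname{col}(P)$ if the tags are replaced by independent uniform tags, independent of the examples.*

*Proof.* Given $n+1$ distinct codes, the tags are independent and uniform, by interpolation. The codes fail to be distinct with probability at most $\binom{n+1}2\operatorname{col}(P)$. □

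From now on the tags are taken to be independent. Let $\Lambda=\lceil C_0\log n\rceil$, where $C_0$ is a sufficiently large absolute constant. Disjoint parts of a tag specify fair signs $\tau,\sigma,\xi_1,\dots,\xi_\Lambda$ and a *class*. There is an anchor class of probability $p_0$, and a class of probability $p_1$ for each group. There are also classes called *buckets*, each of probability $p_2$, where $1/2<np_2\le1$. The numbers $p_0,p_1,p_2$ are powers of $1/2$. All remaining tags are *ordinary*. Patterns with bucket or ordinary tags are free.

A learner is in *normal form* if its coefficients are $\pm1$ and its decision function takes odd integer values. To arrange this, replace $\mathcal A(\mathcal D)$ by $2\mathcal A(\mathcal D)-1$, which has the same sign. Then expand each coefficient $\omega$ with $|\omega|<2^t$ as

$$2\omega+1=\sum_{k=0}^t2^k\omega^{(k)},\qquad\omega^{(k)}\in\{-1,1\}, \tag{4}$$

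and absorb the powers of two into the features. The digits $\omega^{(k)}$ are read from the binary expansion of $\omega+2^t$. We write $s\mathcal D$ for the sample obtained by multiplying every $u_i$ in $\mathcal D$ by $s$.

The next lemma turns a learner into a network.

**Lemma 3.** *Assume (A). Let $\mathcal A$ be in normal form, use $m$ examples, and compute its coefficients by a circuit of size $T$. Allocate $16(m+\Lambda)\le n$ buckets. There is a network with $O(T+m(b+\log n)^4)$ nodes and $W=O(2^bn)$, whose sensors vanish off these buckets and whose last level consists of one output gate per coefficient, for which the following holds with probability at least $1-2/n^2$.*

*At least $m$ buckets contain exactly one example. Let $\mathcal D$ consist of the examples in the first $m$ such buckets. If the conclusion of Lemma 1 holds and $\eta nW\le2^{-b-2}$, then the output gates hold the coefficients of $s\,\mathcal A(s\mathcal D)$.*

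*Given the classes of the training tags, $\mathcal D$ has law $P^m$ whenever it is defined.*

*Proof.* The last claim holds because the classes are independent of the examples.

Suppose for a moment that the sample size is Poisson with mean $n$. The buckets are then independently singletons, each with probability at least $0.3$. By Chernoff's bound there are fewer than $m$ singletons with probability at most $e^{-0.6\Lambda}$. Conditioning on the sample size being $n$ multiplies this bound by at most $e\sqrt n$, which leaves it below $1/n^2$.

Put $a_j=s\hat v_j$. Since clip is odd, $a_0=1$ and $a_j=\operatorname{clip}(\ell_j(a))$ at every gate. On inputs $\pm1$, the gate $\operatorname{clip}(a_0-a_i-a_k)$ is NAND. We may therefore include any Boolean circuit in the network.

For each bucket, use sensors $\psi=1_{\{\text{bucket}\}}\chi$, where $\chi$ ranges over the constant $1$, the $b$ bits of the code, and $\xi_1,\dots,\xi_\Lambda$. The value $a$ of such a sensor is within $2^{-b-2}$ of

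$$S_\chi=\sum_{i\in\text{bucket}}s\,u_i\,\chi(x_i).$$

Expand the integer $\omega=2^bS_\chi$ as in (4), with $t=b+\lceil\log_2n\rceil+1$. Its digits are computed exactly, from the highest down, by the gates

$$\omega^{(k)}=\operatorname{clip}\Big(2\Big[2^{b+1}a+a_0-\sum_{k'>k}2^{k'}\omega^{(k')}\Big]\Big).$$

Indeed, the bracket is within $1/2$ of $\sum_{k'\le k}2^{k'}\omega^{(k')}$, an odd integer with the sign of $\omega^{(k)}$.

A Boolean circuit now accepts the bucket if $S_1\neq0$ and $|S_{\xi_e}|=|S_1|$ for all $e\le\Lambda$. Empty buckets are rejected and singletons are accepted. Suppose a bucket contains at least two examples. As two of their signs $\xi_e$ vary, $S_{\xi_e}$ takes at least three distinct values, because costs are nonzero. Each test is therefore passed with probability at most $3/4$, independently given the examples, the classes and $s$. The probability that some such bucket is accepted is at most $n(3/4)^\Lambda\le1/n^2$.

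For a singleton, $S_1=su_i$, and each code bit equals $\operatorname{sign}(S_\chi)\operatorname{sign}(S_1)$. A sorting network (Batcher, 1968) moves the first $m$ accepted buckets to the front. We feed them to the circuit of $\mathcal A$ and copy its outputs to a common last level. There are $O(m\log n)$ buckets, and reading, testing and sorting take $O((b+\log n)^3)$ nodes per bucket. □

In all applications, $\psi_j=0$ for gates other than outputs. The output gate for $\varphi_e$ has $\psi_j=2^{-L}\varphi_e$ on a designated set of free patterns, and $\psi_j=0$ elsewhere. Here $L$ is the least integer with $2^L\ge n\max_e\|\varphi_e\|_\infty$. We let $\eta$ be the largest power of $1/4$, and $M$ the least power of $4$, such that

$$\eta\,nNW\,2^{b+L+2}\le1,\qquad M\ge26Nnp_1. \tag{5}$$

**Lemma 4.** *Let $N\le n$, and fix the sign $s$ in the definition of $A_\sigma$ and $B_\sigma$. Suppose that in every group $EA_1=EA_{-1}=\kappa$ and $EB_1=EB_{-1}\le\kappa$, where $\Lambda/4\le\kappa\le np_1$. Then (ii) and (iii) of Lemma 1 hold with probability at least $1-1/n$.*

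*Proof.* There are at most $12N$ sums, each of independent $[0,1]$-valued variables and of variance at most $\kappa$. By Bernstein's inequality, each is within $\kappa/20$ of its mean except with probability $2e^{-\kappa/900}$. A union bound gives (iii). On the same event the total cost in groups is at most $13N\kappa\le M/2$. □

### 5.1 Proof of Theorem 1

If $E|U|\le\epsilon$, every classifier has risk at most $\epsilon$. So we assume $E|U|>\epsilon$ in the analysis.

We first deal with the unknown sign $s$. Put $\mathcal A$ in normal form. Define a learner $\mathcal A'$ that takes $\mathcal D$ and a further sample $\mathcal V$ of size $\lceil25/\epsilon^2\rceil$. It returns whichever of

$$\mathcal A(\mathcal D),\qquad-\mathcal A(-\mathcal D)$$

has smaller empirical risk on $\mathcal V$. It is in normal form and has size $(T/\epsilon)^{O(1)}$.

For either value of $s$, the function $s\,\mathcal A'(s\mathcal D,s\mathcal V)$ minimizes the empirical risk on $\mathcal V$ over these same two candidates. Its risk exceeds $R_\gamma(\mathcal A(\mathcal D))$ by at most the absolute error in estimating the difference of their risks. That error does not depend on $s$, and has mean at most $|\mathcal V|^{-1/2}\le\epsilon/5$.

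Apply Lemma 3 to $\mathcal A'$, and let the designated patterns be those with ordinary tags. Choose $p_0\in[\epsilon/10,\epsilon/5]$ and $np_1\in[\Lambda/\epsilon,2\Lambda/\epsilon]$. We have $N\le(T/\epsilon)^{O(1)}\log^4n$. If $c$ is large enough, then

$$N\le n^{1/10},\qquad np_1\le n^{1/10},\qquad1/\epsilon\le n^{1/100},\qquad M\le104\,n^{1/5}.$$

The groups and buckets have total probability at most $3Np_1+N/n\le4n^{-4/5}$. In particular, the classes can be allocated as described.

The anchor sum $S$ consists of independent symmetric terms bounded by $1$. Its variance is $np_0EU^2\ge n\epsilon^3/10$. The Berry–Esseen theorem gives

$$P(|S|<2M)\le CM/\sqrt{n\epsilon^3}\le Cn^{-1/4}.$$

Since $\tau$ and $\sigma$ are fair signs, Lemma 4 applies to both values of $s$, with $\kappa=np_1E|U|/4$. Thus the conclusions of Lemmas 1 and 3 hold except with probability $Cn^{-1/4}$.

On that event, (3) shows that at every pattern with an ordinary tag, $\hat f$ is a positive multiple of $s\,\mathcal A'(s\mathcal D,s\mathcal V)$. The test tag fails to be ordinary with probability at most $\epsilon/5+4n^{-4/5}$. Costs are at most $1$, so with independent tags the expected test cost is at most

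$$E\,R_\gamma(\mathcal A(\mathcal D))+2\epsilon/5+Cn^{-1/4}\le E\,R_\gamma(\mathcal A(\mathcal D))+\epsilon.$$

Lemma 2 restores the hashed tags.

Finally, the construction uses only $\mathcal A$, $\epsilon$, $n$ and the random polynomial. The number of levels and $\log(1/\eta)$ are polynomial in $n$, and each $\sqrt{\eta_j}$ is a power of two. The claims about computing $\Phi$ follow. □

### 5.2 Proof of Theorem 2

Suppose the first class solves the problem, and choose a method with excess at most $b^{-a-1}$. Once its coins are fixed, it is a linear learner of polynomial size, whose circuit can be written down in polynomial time. Apply Theorem 1 with $\epsilon=b^{-a-1}$ and average over the coins. Since $n$ is polynomial in $b$ and the problem is diffuse, the total excess is at most $b^{-a}$ for large $b$.

Conversely, (1) is a convex quadratic program with rational data. Its minimizer is rational and can be computed exactly in polynomial time (Kozlov et al., 1979). Clearing denominators gives a method of the first class. □

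### 5.3 Proofs of the Corollaries

*Corollary 1.* We may assume $\epsilon\le1$. Put $\delta=\epsilon/4$. Gaussian elimination over $\mathbb F_2$ recovers $I$ from $d+\lceil\log_2(1/\delta)\rceil$ examples, except with probability $\delta$.

We represent the parity approximately, following Aspnes et al. (1994). Let $V(x)=\frac12\sum_{i\in I}(1-x_i)$, so that $U=(-1)^{V(X)}$. By Hoeffding's inequality, with probability at least $1-\delta$ the value $V(X)$ lies in an integer interval $[a,a+q]$ determined by $|I|$, where $q\le\sqrt{2k\log(2/\delta)}$. On this interval the polynomial

$$(-1)^a\prod_{j=a}^{a+q-1}\big(2j+1-2V(x)\big)$$

has sign $(-1)^{V(x)}$. It has integer coefficients and degree at most $q$. With the monomials as features, we obtain a linear learner of size $d^{O(\sqrt k)}$ and expected error at most $2\delta$. Apply Theorem 1 with accuracy $\delta$. The term $n^22^{-d}$ is at most $\delta$ for large $d$, because $n\le d^{O(\sqrt d)}$. □

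*Corollary 2.* Under these hypotheses, Chen et al. (2020) give a randomized algorithm that runs in time $\operatorname{poly}(b,1/\epsilon)$ and, with probability at least $1-\epsilon/3$, returns a halfspace with error at most $\nu+\epsilon/3$. Fix its coins, apply Theorem 1 with accuracy $\epsilon/3$, and average. □

*Corollary 3.* Every halfspace on $\{-1,1\}^b$ has integer weights of polynomial length. If $\mathrm P=\mathrm{NP}$, a halfspace of least empirical cost can therefore be found in polynomial time. By the Vapnik–Chervonenkis bound, its expected risk on $m$ examples is at most $r(P)+C\sqrt{b\log m/m}$. So the first class in Theorem 2 solves the problem, and hence so does the second. □

### 5.4 Proof of Theorem 3

Constants may now depend on the parameters of $\mathcal P$. Let $\bar x$ be $x$ truncated to $\lceil3\log_2n\rceil$ bits per coordinate. Then $b=O(\log n)$, condition (A) holds for large $n$, and $\operatorname{col}(P)\le Hn^{-3}$. We first need a learner with a circuit of nearly linear size.

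**Lemma 5.** *For $2\le m\le n$ there is a linear learner using $m$ examples whose expected regret on $\mathcal P$ is at most $C(\log^2m/m)^\rho$. Its features and coefficients have $O(\log n)$ bits, and the coefficients are computed by a circuit of size $m(\log n)^C$.*

*Proof.* We may assume that $m$ exceeds any given constant. On a dyadic cube $Q\subset[0,1)^{d-1}$ of side $2^{-j}$, write polynomials of degree at most $r$ in the coordinates that map $Q$ onto the unit cube. Call a polynomial $\pi$ *admissible* if its constant term lies in $[1/8,7/8]$ and the absolute values of its other coefficients sum to at most $1/8$.

Such a polynomial defines the classifier $\operatorname{sign}(\pi(\bar x')-\bar x_d)$ on the column over $Q$. Let $e(\pi)$ be the contribution of this column to (2). For $2^j\le n$, truncation changes the classifier on a set of volume $O(n^{-2})$. By (B),

$$C^{-1}\|\pi-g\|_{L^1(Q)}-Cn^{-2}\le e(\pi)\le C\|\pi-g\|_{L^1(Q)}+Cn^{-2}. \tag{6}$$

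Let $\delta_j=2^{-\lceil j\beta\rceil}$. The Taylor polynomial $g_Q$ of $g$ at the lower corner of $Q$ is within $C\delta_j$ of $g$ on $Q$. Call $\pi$ *close* if each of its coefficients is within $\delta_j$ of that of $g_Q$. Fix $j_0$ so that close polynomials are admissible for all $j\ge j_0$. Let $j_1$ be the largest $j$ with $2^{-j(\beta+d-1)}\ge\log^2m/m$.

Split the sample evenly among the scales $j_0,\dots,j_1$, and process them in order. The candidates on a cube at scale $j$ are the admissible polynomials $\pi_0+\delta_jq$. Here $\pi_0$ is the polynomial chosen on the parent cube, or zero at scale $j_0$, and $q$ has integer coefficients bounded by a constant $K_0$. Choose a candidate $\hat\pi$ of least empirical cost on the column, or the constant $1/2$ if there is none.

The loss of a candidate minus that of the optimal classifier, restricted to the column, has mean $e(\pi)$ and second moment at most $e(\pi)/t_0$. Each scale uses fresh examples, and there are at most $2m$ cubes in all. By Bernstein's inequality, with probability at least $1-1/m$ every cube with a candidate satisfies

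$$e(\hat\pi)\le3\min_\pi e(\pi)+C\log^2m/m.$$

The constant $C$ does not depend on $K_0$ once $m$ exceeds the number of candidates per cube.

On this event, suppose some candidate on $Q$ is close. Then (6) gives $\|\hat\pi-g\|_{L^1(Q)}\le C\delta_j|Q|$. All norms on polynomials of degree at most $r$ are equivalent. Hence on each child $Q'$, the coefficients of $\hat\pi-g_{Q'}$ are at most $C_1\delta_{j+1}$, with $C_1$ independent of $K_0$. Choose $K_0\ge1+\max(C_1,1/\delta_{j_0})$. By induction, every cube has a close candidate. Summing over the cubes at scale $j_1$ bounds the regret by $C\delta_{j_1}\le C(\log^2m/m)^\rho$.

After scaling by a power of two, the final decision function is an integer combination of $O(m)$ features: $\bar x_d$ and the monomials on the cubes at scale $j_1$. All numbers have $O(\log n)$ bits. Each scale requires sorting its examples by cube and scanning them alongside the list of parent polynomials. This takes time $m(\log n)^C$ on a multitape Turing machine. A computation of time $t$ has a circuit of size $O(t\log t)$ (Pippenger and Fischer, 1979). □

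In Theorem 1, test patterns with anchor, group or bucket tags may be misclassified. We now modify the construction to control this loss.

*Anchors and groups.* By (C), the strip $G=\{x_d<1/4\}$ lies in the level set, and $E[U1_G(X)]\ge\mu:=t_0/(4H)$. A pattern with an anchor or group tag receives that role only if it lies in $G$. Otherwise it is free. We set $\tau=1$ for all patterns, and choose $p_0=1/4$ and $np_1\in[\Lambda/\mu,2\Lambda/\mu]$.

*Buckets.* We use stages $k=1,\dots,K$. Stage $k$ is the network of Lemma 3 for the learner of Lemma 5 with $m=2^k$, in normal form. The stages share node $0$ and have disjoint buckets. Every node of stage $k+1$ has larger level than the outputs of stage $k$. For $k<K$, the designated patterns of stage $k$ are those in the buckets of stage $k+1$. For stage $K$ they are the free patterns outside all buckets. We choose one $L$ for all stages, and then $\eta$ and $M$ by (5).

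Stage $k$ has at most $2^k(\log n)^C$ nodes. We can thus choose $K$ with $2^K\ge n/(\log n)^C$ and $N\le n/\log^2n$. Then $M=O(n/\log n)$, and the groups and buckets have total probability $o(1)$.

Since $ES\ge n\mu/4$, Hoeffding's inequality gives $S\ge2M$, and hence $s=1$, except with exponentially small probability. Lemma 4 applies with $s=1$ and $\kappa=np_1E[U^+1_G(X)]/2$. So the conclusions of Lemmas 1 and 3 hold for all stages, except with probability $C/n$.

Let $f_k$ be the decision function computed by stage $k$. On the good event, test patterns are classified as follows.

- An anchor or a member of a group has $\hat f\ge1/2$. It lies in $G$, so it is classified optimally.
- At a free pattern outside all buckets, $\hat f$ is a positive multiple of $f_K$.
- In a bucket of stage $k+1$, with $k\ge1$, we have $\hat f=\eta^l2^{-L}f_k+\Delta$. Here $l$ is the output level of stage $k$, and the sensor terms satisfy $|\Delta|\le\eta^{l+1}Nn$. Since $|f_k|\ge1$, (5) shows that $\hat f$ has the sign of $f_k$.

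The test tag is independent of everything else, and the integrand in (2) lies in $[0,1]$. Write $e_k=C(k^22^{-k})^\rho$ for the bound of Lemma 5. The expected regret is at most

$$\frac Cn+\frac{16(2+\Lambda)}n+\sum_{k=1}^{K-1}\frac{16(2^{k+1}+\Lambda)}n\,e_k+e_K\le n^{-\rho}(\log n)^C,$$

where the second term accounts for the buckets of stage $1$, and we used $\rho<1$. By Lemma 2, restoring the hashed tags adds at most $H/n$. □

### 5.5 Proof of Theorem 4

Let $X$ be uniform, with $U\in\{-1,1\}$ and $|h-\gamma|=1/2$. The estimator is then kernel ridge regression. At a test pattern $X$ it has the form $\hat f(X)=\sum_iW_iU_i$, with weights that do not depend on the outcomes.

Draw $\theta=(\theta_0,\theta_1)$ uniformly from $[3/8,1/2]\times[0,1/8]$. For $\epsilon\le1/8$, consider the boundaries $\theta_0+\theta_1x_1$ and $\theta_0+\theta_1x_1+\epsilon$. Both give distributions in $\mathcal P$. They differ only on the slab $F_\theta$ between the boundaries, which has volume $\epsilon$.

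Condition on all patterns and on the estimator's randomness. Let $p$ and $p'$ be the probabilities of $\hat f(X)>0$ under the two distributions. By (2), the sum of the two expected regrets is at least

$$\tfrac12E\big[1_{F_\theta}(X)(1-|p-p'|)\big]. \tag{7}$$

Let $r_i$ be the rank of $|W_i|$ in decreasing order. These ranks do not depend on $\theta$. Pass from one distribution to the other by changing the laws of the $U_i$ with $X_i\in F_\theta$, one at a time. The step for $i$ changes the probability by at most

$$P\Big(-|W_i|<\sum_{j\ne i}W_jU_j\le|W_i|\Big).$$

This is zero if $W_i=0$. Otherwise we use the inequality of Erdős (1945): a sum of $k$ independent fair signs, with weights at least $|W_i|$ in absolute value, falls in a given half-open interval of length $2|W_i|$ with probability at most $(k+1)^{-1/2}$. Each $U_j$ is an equal mixture of a fair sign and a constant. Averaging over $k\sim\operatorname{Bin}(r_i-1,1/2)$ bounds the step by $\sqrt{2/r_i}$. Hence

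$$|p-p'|\le\sum_i1_{F_\theta}(X_i)\sqrt{2/r_i}.$$

Let $\Delta_i$ be the distance between the projections of $X$ and $X_i$ on the $(x_1,x_d)$-plane. Suppose both points lie in $F_\theta$ and $\Delta_i\ge4\epsilon$. Their first coordinates then differ by at least $2\Delta_i/3$, which confines $\theta_1$ to an interval of length at most $3\epsilon/\Delta_i$. Given $\theta_1$, the condition $X\in F_\theta$ confines $\theta_0$ to an interval of length $\epsilon$. The probability over $\theta$ that both points lie in $F_\theta$ is therefore at most $C\epsilon\min(1,\epsilon/\Delta_i)$.

We have $E\min(1,\epsilon/\Delta_i)^2\le C\epsilon^2\log(1/\epsilon)$ and $\sum_i1/r_i\le C\log n$. By the Cauchy–Schwarz inequality, the average of (7) over $\theta$ is at least

$$\frac\epsilon2\Big(1-C\epsilon\sqrt{n\log n\,\log(1/\epsilon)}\Big).$$

For $\epsilon=c'/(\sqrt n\log n)$ with $c'$ small, this is at least $\epsilon/4$. Some distribution in the family thus has expected regret at least $\epsilon/8$. □

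## References

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. In *NeurIPS*, 2021.

E. Abbe and C. Sandon. On the universality of deep learning. In *NeurIPS*, 2020.

J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.*, 101, 2006.

K. Batcher. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*, 1968.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

U. Brefeld, P. Geibel, and F. Wysotzki. Support vector machines with example-dependent costs. In *ECML*, 2003.

S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. In *NeurIPS*, 2020.

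G. Cormode and D. Firmani. A unifying framework for $\ell_0$-sampling algorithms. *Distributed and Parallel Databases*, 32, 2014.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

A. Daniely and E. Malach. Learning parities with neural networks. In *NeurIPS*, 2020.

I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

D. Dobkin, R. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.*, 8, 1979.

P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.

V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In *SODA*, 2017.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

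A. Korostelev and A. Tsybakov. *Minimax Theory of Image Reconstruction.* Springer, 1993.

M. Kozlov, S. Tarasov, and L. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.*, 20, 1979.

P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

J. T. Meyer. Optimal convergence rates of deep neural networks in a classification setting. arXiv:2207.12180, 2022.

N. Pippenger and M. Fischer. Relations among complexity measures. *J. ACM*, 26, 1979.

C. Scott. Surrogate losses for cost-sensitive classification with example-dependent costs. Manuscript, University of Michigan, 2011.

I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Ann. Stat.*, 35, 2007.

A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Stat.*, 32, 2004.

A. Tsybakov and S. van de Geer. Square root penalty: adaptation to the margin in classification and in edge estimation. *Ann. Stat.*, 33, 2005.

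B. Zadrozny, J. Langford, and N. Abe. Cost sensitive learning by cost-proportionate example weighting. In *ICDM*, 2003.

T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Stat.*, 32, 2004.
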